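# On the equivalence of graph and oracle posteriors in Bayesian semi-supervised learning with many labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph posterior built from $n$ inputs on an unknown manifold is known to converge, when the number $p$ of labels is fixed, to the posterior of an oracle who knows the distribution of the inputs. When $p$ grows, both posteriors shrink to a point, and convergence no longer implies that they report the same uncertainty. We prove that they do. For Gaussian regression and probit classification, the Wasserstein distance between the two posteriors is of smaller order than the spread of the oracle posterior. For regression with noise variance $\sigma^2$ and prior regularity parameter $s$, the truncated graph prior can be tuned to achieve this if and only if $n\gg(p/\sigma^2)^{1-2/s}$. In particular, no unlabeled data are needed at a fixed noise level. For the probit posterior, the graph pCN sampler has spectral gap $O(1/p)$ at every step size, while data augmentation has a gap that is uniform in both $n$ and $p$.

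## 1. Introduction

The purpose of this paper is to decide whether the uncertainty reported by graph-based Bayesian learning is correct when the number of labels is large. The inputs lie on an unknown manifold, and we compare two distributions over input/output maps:

i) The *graph posterior*, whose Gaussian prior is built from the low eigenpairs of a graph Laplacian on the inputs.

ii) The *oracle posterior*, whose prior is built from the limiting differential operator. It is the posterior available to someone with infinitely many unlabeled inputs.

García Trillos, Kaplan, Samakhoana and Sanz-Alonso (2020), cited below as GKSS, showed that the first converges to the second when the labels are held fixed. They also showed that the graph pCN sampler then has a spectral gap independent of the number of inputs. They left open the limit in which the labels grow together with the inputs, and they observed numerically that pCN deteriorates there.

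In that limit the question changes. Two posteriors that both concentrate at the truth are automatically close. Even if they contract at the same rate, the credible intervals of one may be half as long as those of the other, or displaced by their own length. What is needed is that the distance between the posteriors be negligible *relative to their spread*. We prove this, and we find how many inputs it requires.

### 1.1 Problem Description

We are given $n$ inputs on an $m$-dimensional manifold. The first $p\le n$ carry pointwise labels with noise level $\sigma$. The oracle prior has covariance $(\alpha+L)^{-s/2}$, where $L$ is a weighted Laplace–Beltrami operator. The labels resolve the unknown function down to a length $h$, and leave a posterior standard deviation of order $h^\beta$, where

$$h:=(\sigma^2/p)^{1/s},\qquad \beta:=(s-m)/2. \tag{1.1}$$

The graph prior has two tuning parameters: the connectivity $\varepsilon$ and the number $k$ of retained eigenvectors. We ask when the two posteriors are at Wasserstein distance $o(h^\beta)$, and whether the graph posterior can then be sampled at a rate that depends on neither $n$ nor $p$.

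Our proof does not estimate the error of individual eigenpairs. We write both posteriors in one system of coordinates adapted to the scale $h$, in which both are uniformly log-concave. It is then enough to have relative error $o(1)$ for the graph Laplacian at scale $h$, together with high-order approximation of smooth functions by the span of its low eigenvectors.

### 1.2 Literature

#### 1.2.1 Continuum Limits and Contraction Rates

Limits of graph posteriors with fixed data are due to García Trillos and Sanz-Alonso (2018) and GKSS. For the related variational problems see Dunlop et al. (2020) and Weihs and Thorpe (2024).

For growing $p$, the results we know concern rates. Sanz-Alonso and Yang (2022) obtained minimax contraction up to logarithms with $n\gtrsim p^{2m}$. The closest work is Rosa and Rousseau (2024), who obtained adaptive regression rates up to logarithms, for every smoothness and without unlabeled data; see also Rosa (2025). Green et al. (2023) proved minimax rates for regression on graph eigenvectors. These results bound the distance to the truth. They do not identify the posterior at the scale of its spread, and they do not give coverage.

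#### 1.2.2 Spectra of Graph Laplacians

We use the energy comparisons of Burago et al. (2014), in the form given by García Trillos, Gerlach, Hein and Slepčev (2020), cited as GGHS. Deducing resolvent convergence from such comparisons follows the idea of Post (2012). Lemma 8 combines iteration of the population operator, in the spirit of Green et al. (2023) and Rosa and Rousseau (2024), with a consistency estimate in a negative norm. Estimates of the latter kind appear in García Trillos, Li and Venkatraman (2025).

#### 1.2.3 Approximate Posteriors and Markov Chain Monte Carlo

Judging an approximate Gaussian prior relative to the optimal prediction error goes back to Stein (1999). Our coordinates come from the equivalent kernel of Silverman (1984). Huggins et al. (2019) used preconditioned Fisher information to bound Wasserstein distances between Gaussian process posteriors.

Spectral gaps for pCN are studied by Hairer et al. (2014) and Andrieu et al. (2024). The sampler of Albert and Chib (1993) is analyzed for linear probit models by Qin and Hobert (2019) and Ascolani and Zanella (2025). Our reduction of its gap to a Poincaré constant parallels the analysis of the proximal sampler by Chen et al. (2022).

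### 1.3 Paper Organization and Main Contributions

Section 2 describes the setting, Section 3 the samplers, and Section 4 the results. Proofs are in the appendices.

The main contributions are Theorem 1, which establishes equivalence with the oracle posterior, and Theorem 3, which gives the necessary and sufficient number of inputs. Corollary 2 deduces that graph credible intervals are asymptotically calibrated. Theorem 4 gives the consequences for sampling.

## 2. Setting

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge2$. Let $\gamma$ be a probability measure on $\mathcal M$ with a smooth positive density $\rho$. The inputs $\mathcal M_n=\{x_1,\dots,x_n\}$ are i.i.d. from $\gamma$, with empirical measure $\gamma_n$.

We write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(\gamma)$ and $L^2(\gamma_n)$. The 2-Wasserstein distances over these spaces are $W$ and $W_n$. The map $S$ restricts a function to $\mathcal M_n$. All limits are as $n\to\infty$, and $p,\sigma,\varepsilon,k$ are deterministic sequences.

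### 2.1 Continuum Learning Setting

#### 2.1.1 Continuum Prior

Let $L=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,)$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and eigenfunctions $\psi_i$ orthonormal in $L^2(\gamma)$. If $\rho\equiv1$, then $L=-\Delta_{\mathcal M}$. Fix $\alpha>0$ and $s>m$, and set

$$\pi=N\big(0,(\alpha+L)^{-s/2}\big).$$

Draws from $\pi$ are almost surely continuous. Let $P_\Lambda$ be the spectral projection of $L$ onto $[0,\Lambda^2]$.

#### 2.1.2 Data and Noise Models

Labels are generated from a fixed function $u^\dagger$ and independent standard normal variables $\eta_1,\dots,\eta_p$. We consider two models, with negative log-likelihoods $\phi_j$.

* **Gaussian:** $y_j=u^\dagger(x_j)+\sigma\eta_j$ and $\phi_j(v)=(y_j-v)^2/(2\sigma^2)$. Here $\sigma$ may depend on $n$.
* **Probit:** $y_j=\operatorname{sign}(u^\dagger(x_j)+\sigma\eta_j)$ and $\phi_j(v)=-\log\Psi(y_jv/\sigma)$, where $\Psi$ is the standard normal distribution function. Here $\sigma$ is fixed and, as in GKSS, $s>2m$.

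**Assumption 1.** $2\le p\le n$, $h\to0$, and $ph^m/(\log p)^2\to\infty$.

For fixed $\sigma$ this says only that $p\le n$ and $p\to\infty$.

**Assumption 2.** $u^\dagger\in L^2(\gamma)$ and $\sup_{\Lambda\ge1}\Lambda^\beta\|u^\dagger-P_\Lambda u^\dagger\|<\infty$.

This holds for every function in $H^\beta$. By Weyl's law and the law of large numbers, it also holds for $\pi$-almost every function. If $s>2m$, it implies that $u^\dagger$ has a continuous version, which we use.

#### 2.1.3 Continuum Posterior

The oracle posterior is

$$\mu(du)\propto\exp\Big(-\sum_{j\le p}\phi_j(u(x_j))\Big)\pi(du). \tag{2.1}$$

### 2.2 Discrete Learning Setting

#### 2.2.1 Graph Laplacian, Prior and Posterior

Let $c_m=2(m+2)/\alpha_m$, where $\alpha_m$ is the volume of the unit ball in $\mathbb R^m$. Define

$$\Delta_nw(x_i)=\frac{c_m}{n\varepsilon^{m+2}}\sum_{j:\,|x_i-x_j|\le\varepsilon}\big(w(x_i)-w(x_j)\big).$$

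Its ordered eigenpairs $(\lambda_i^n,\psi_i^n)$ are normalized in $L^2(\gamma_n)$ and chosen as functions of the unordered point cloud. The graph prior $\pi_n$ is the law of

$$\sum_{i\le k}(\alpha+\lambda^n_i)^{-s/4}\xi_i\psi_i^n,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}N(0,1). \tag{2.2}$$

The graph posterior $\mu_n$ is defined by (2.1) with $\pi_n$ in place of $\pi$.

Put $\delta=(\log n)^{3/4}n^{-1/2}$ if $m=2$, and $\delta=(\log n/n)^{1/m}$ if $m\ge3$. We call a tuning $(\varepsilon,k)$ with $k\ge1$ *admissible* if

$$\delta/\varepsilon\to0\qquad\text{and}\qquad k\varepsilon^m\to0.$$

This includes every tuning allowed in GKSS.

#### 2.2.2 Interpolation

Let $Jw(x)$ be the average of $w$ over the inputs in the Euclidean ball $B_\varepsilon(x)$, or zero if there are none. Fix an integer $r>s/2$ and set

$$\mathcal I_n=J\sum_{j=0}^{r-1}(I-SJ)^j.$$

This is local averaging with repeated correction of residuals, as in Tukey's twicing. It uses only the point cloud.

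## 3. Posterior Sampling: Graph pCN and Data Augmentation

In the Gaussian model $\mu_n$ is Gaussian and can be sampled exactly. For the probit model we consider two chains, both reversible with respect to $\mu_n$.

**Algorithm 1 (graph pCN with step size $\theta\in(0,1]$).** From $u$, propose $u'=\sqrt{1-\theta^2}\,u+\theta v$ with $v\sim\pi_n$. Accept with probability $\min\{1,\exp\sum_j[\phi_j(u(x_j))-\phi_j(u'(x_j))]\}$.

**Algorithm 2 (Albert–Chib).** From $u$, draw independent $Z_j\sim N(u(x_j),\sigma^2)$ conditioned on $y_jZ_j>0$. Then draw the new state from the graph posterior of the Gaussian model with labels $Z_1,\dots,Z_p$.

After one $k\times k$ factorization, a step of Algorithm 2 in the coordinates (2.2) costs $O(pk+k^2)$ operations.

The spectral gap of a reversible kernel $P$ is $\inf_f\langle f,(I-P)f\rangle_{\mu_n}/\operatorname{Var}_{\mu_n}f$.

## 4. Main Results

Assumptions 1 and 2 are in force throughout.

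### 4.1 Equivalence with the Oracle Posterior

**Theorem 1.** *Consider either noise model. Let $(\varepsilon,k)$ be admissible, and suppose that*

$$kh^m\to\infty,\qquad \frac{n\varepsilon^m}{h^{m+2-s}+\log^2(1/h)}\to\infty. \tag{4.1}$$

*There are constants $c,C>0$ such that, with probability tending to one, the standard deviation of $u(x)$ under $\mu$ lies in $[ch^\beta,Ch^\beta]$ for every $x\in\mathcal M$. Moreover,*

$$W_n(\mu_n,S_\sharp\mu)+W(\mathcal I_{n\sharp}\mu_n,\mu)=o_P(h^\beta). \tag{4.2}$$

For fixed $\sigma$, the hypotheses hold for every $n\ge p\to\infty$ with $\varepsilon=h/(\log p)^2$ and $k=\lceil(h^{-1}\log p)^m\rceil$. This includes the fully supervised case $n=p$.

Let $\mu^x$ and $\mu_n^x$ be the laws of $u(x)$ under $\mu$ and $\mathcal I_{n\sharp}\mu_n$.

**Corollary 2.** *Under the hypotheses of Theorem 1, the following limits hold in probability.*

1. *Predictive distributions merge: $\int d_{TV}(\mu_n^x,\mu^x)\,\gamma(dx)\to0$.*
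2. *The posterior mean of $\|u-u^\dagger\|^2$ is $O_P(h^{2\beta})$ under both $\mathcal I_{n\sharp}\mu_n$ and $\mu$, and the ratio of the two means tends to one.*
3. *Suppose that $u^\dagger\sim\pi$, and let $\mathcal C_n(x)$ be data-dependent intervals with $\mu_n^x(\mathcal C_n(x))=q$. Then*
$$\int\big|\mathbb P\big(u^\dagger(x)\in\mathcal C_n(x)\mid\text{data}\big)-q\big|\,\gamma(dx)\to0.$$

For fixed $\sigma$, $h^\beta$ is of the minimax order $p^{-\beta/(2\beta+m)}$.

**Theorem 3.** *Consider the Gaussian model.*

1. *Suppose that $(\varepsilon,k)$ is admissible and that $W_n(\mu_n,S_\sharp\mu)=o_P(h^\beta)$ for one nonconstant $u^\dagger\in C^\infty(\mathcal M)$. Then*
$$kh^m\to\infty\qquad\text{and}\qquad n\varepsilon^{m-2}h^{s-m}\to\infty. \tag{4.3}$$
2. *An admissible tuning for which (4.2) holds for every $u^\dagger$ satisfying Assumption 2 exists if and only if*
$$\frac{n}{(p/\sigma^2)^{1-2/s}}\to\infty. \tag{4.4}$$

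**Remark.** The threshold comes from two competing requirements. The graph must resolve the scale $h$, so $\varepsilon\ll h$. On the other hand, its low eigenvectors carry sampling noise of size $\varepsilon(n\varepsilon^m)^{-1/2}$, which must stay below the spread $h^\beta$. For example, let $s>m+2$ and $n=p$. Within Assumption 1, equivalence is then attainable exactly when $\sigma\gg p^{-1/(s-2)}$. More accurate labels require unlabeled inputs.

**Remark.** Condition (4.4) is sharp for the priors (2.2) with admissible tuning. It is not a lower bound over all procedures. For a prescribed $\varepsilon$, conditions (4.1) and (4.3) differ by a factor $(h/\varepsilon)^2$ and by the logarithmic term, and we do not close that gap. We also do not treat the heat forward map of GKSS at positive times.

### 4.2 Spectral Gaps

**Theorem 4.** *Consider the probit model under the hypotheses of Theorem 1. There are constants $c,C>0$, independent of $n,p,\varepsilon,k$, such that with probability tending to one:*

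1. *the spectral gap of Algorithm 1 is at most $C/p$ for every $\theta\in(0,1]$;*
2. *the spectral gap of Algorithm 2 is at least $c$.*

Thus no choice of step size prevents the deterioration of pCN as labels accumulate, but a different chain retains a uniform gap.

## Appendix A. Spectral Estimates

In the appendices the tuning is admissible, $n$ is large, and $\ell:=n\varepsilon^m\to\infty$. Constants may depend on $\mathcal M,\rho,\alpha,s,r,u^\dagger$, and on $\sigma$ in the probit model. Sums over $\Lambda$ run over $1,2,4,\dots$. A function $g$ has *band* $\Lambda$ if $g=P_\Lambda g$.

**Continuum facts.** Elliptic regularity gives $\|f\|_{H^j}\asymp\|(1+L)^{j/2}f\|$. The local Weyl law (Hörmander, 1968) gives

$$c\Lambda^m\le\sum_{\lambda_i\le\Lambda^2}\psi_i(x)^2\le C\Lambda^m,\qquad x\in\mathcal M,\ \Lambda\ge1. \tag{A.1}$$

Let $\operatorname{osc}_tg(x)=\sup_{d_{\mathcal M}(x,y)\le t}|g(x)-g(y)|$. For $g$ of band $\Lambda\ge1$ and $t\le1$,

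$$\begin{gathered}\|\nabla g\|_\infty\le C\Lambda^{m/2}\|g\|_{H^1},\qquad \|\operatorname{osc}_tg\|\le Ct\|g\|_{H^1}\ \text{ if }t\Lambda\le1,\\ \|\operatorname{osc}_tg\|\le C\big(t\Lambda+(t\Lambda)^{m/2}\big)\|g\|.\end{gathered} \tag{A.2}$$

To see this, apply the scaled Sobolev inequality

$$|G(y)|^2\le C\Lambda^m\sum_{j\le m}\Lambda^{-2j}\int_{d_{\mathcal M}(y,\cdot)\le1/\Lambda}|\nabla^jG|^2$$

to $G=g$ and $G=\nabla g$. For the oscillation bounds, take the supremum over $y$ within distance $t$ of $x$ and integrate in $x$. This replaces the factor $\Lambda^m$ by $C(1+t\Lambda)^m$.

**Transport and energies.** Multiply $\delta$ by a suitable constant. By GGHS, Theorem 2, there is an event $\Omega_n$ of probability tending to one on which a map $T:\mathcal M\to\mathcal M_n$ satisfies $T_\sharp\gamma=\gamma_n$ and $d_{\mathcal M}(x,Tx)\le\delta$. We choose $\Omega_n$ and $T$ as functions of the unordered cloud. All pathwise statements below are made on $\Omega_n$, and we write

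$$[\![w]\!]:=\big(\mathbb E\,\mathbf 1_{\Omega_n}\|w\|_n^2\big)^{1/2}.$$

For deterministic $f$ we have $[\![Sf]\!]\le\|f\|$. On $\Omega_n$, every ball $B_\varepsilon(x)$ with $x\in\mathcal M$ contains between $c\ell$ and $C\ell$ inputs. In particular $\|\Delta_n\|\le C\varepsilon^{-2}$.

The map $Uw=w\circ T$ is an isometry from $L^2(\gamma_n)$ into $L^2(\gamma)$, and

$$\|USg-g\|\le\|\operatorname{osc}_\delta g\|,\qquad\|f-UU^*f\|\le C\delta\|f\|_{H^1}. \tag{A.3}$$

The second bound holds because the projection $UU^*f$ is at least as close to $f$ as $USP_{1/\delta}f$.

Let $\mathcal E(f)=\langle f,Lf\rangle$ and $\mathcal E_n(w)=\langle w,\Delta_nw\rangle_n$. The discretization and interpolation lemmas of GGHS (Lemmas 13 and 14) provide a linear map $\Gamma:L^2(\gamma_n)\to H^1$ such that

$$\begin{gathered}\mathcal E_n(U^*f)\le(1+o(1))\mathcal E(f),\qquad\mathcal E(\Gamma w)\le(1+o(1))\mathcal E_n(w),\\ \|\Gamma w-Uw\|^2\le C\varepsilon^2\mathcal E_n(w),\end{gathered} \tag{A.4}$$

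where $o(1)=C(\varepsilon+\delta/\varepsilon)$. Here $\Gamma w$ is an average of $Uw$ over geodesic balls of radius $\varepsilon-2\delta$, with weights at most $C\varepsilon^{-m}$. The last bound therefore follows from Jensen's inequality.

**Lemma 5.** *Let $t=t_n\le1$ satisfy $\varepsilon/t\to0$. If $g$ is continuous on $[0,\infty)$ and vanishes at infinity, then $\|Ug(t^2\Delta_n)U^*-g(t^2L)\|\to0$ uniformly on $\Omega_n$.*

*Proof.* For $\|f\|=1$,

$$\begin{aligned}\langle f,(1+t^2L)^{-1}f\rangle&=\max_v\ 2\langle f,v\rangle-\|v\|^2-t^2\mathcal E(v),\\ \langle f,U(1+t^2\Delta_n)^{-1}U^*f\rangle&=\max_w\ 2\langle f,Uw\rangle-\|w\|_n^2-t^2\mathcal E_n(w).\end{aligned}$$

The maximizers satisfy $\|v\|^2+t^2\mathcal E(v)\le1$ and $\|w\|_n^2+t^2\mathcal E_n(w)\le1$. Test the second problem with $U^*v$ and the first with $\Gamma w$. By (A.3) and (A.4), the maxima differ by at most $C(\varepsilon/t+\delta/\varepsilon)$.

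This proves the claim for $g(\lambda)=(1+\lambda)^{-1}$. Since $U^*U=I$, it extends to powers of this function. The Stone–Weierstrass theorem gives the general case. ∎

**Lemma 6.** *For $i\le k$ we have $1+\lambda_i^n\asymp i^{2/m}$. For all $x\in\mathcal M_n$ and $\Lambda\ge1$,*

$$\sum_{i\le k:\ \lambda_i^n\le\Lambda^2}\psi_i^n(x)^2\le C\Lambda^m.$$

*Proof.* **Step 1.** There is $q_0>0$ such that, if $v$ is supported on a set of $\gamma_n$-measure $q\le q_0$, then

$$\|v\|_n^2\le C(q^{2/m}+\varepsilon^2)\,\mathcal E_n(v). \tag{A.5}$$

Indeed, let $A=\{Uv\neq0\}$ and $f=\Gamma v$. Splitting $f$ with $P_\Lambda$ and using (A.1) gives

$$\|f\mathbf 1_A\|\le Cq^{1/2}\Lambda^{m/2}\|f\|+\Lambda^{-1}\mathcal E(f)^{1/2}.$$

Choose $\Lambda=cq^{-1/m}\ge1$ so that the first term is at most $\|f\|/2$. Then (A.4) gives (A.5).

**Step 2.** We use Stampacchia's level set argument. Let $1\le\Lambda\le c_0/\varepsilon$, with $c_0$ small, and put $\Theta^2=\max_x\sum_{\lambda_i^n\le\Lambda^2}\psi_i^n(x)^2$. The span of these eigenvectors contains a function $w$ with $\|w\|_n=1$ and $\max w=\Theta$. Since $\Delta_nw$ lies in the same span, $|\Delta_nw|\le\Lambda^2\Theta$ everywhere.

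At a maximum point of $w$, all terms in $\Delta_nw$ are nonnegative. Hence at most $C\ell\varepsilon^2\Lambda^2$ of its neighbors have $w\le3\Theta/4$. For small $c_0$ it follows that $q(t):=\gamma_n(w>t)\ge c\varepsilon^m$ for $t\le3\Theta/4$.

If $q(\Theta/2)>q_0$, then $\Theta^2\le4/q_0$. Otherwise, for $t\in[\Theta/2,3\Theta/4]$ let $v=(w-t)_+$ and $N(t)=\int v\,d\gamma_n$. Then

$$\mathcal E_n(v)\le\langle v,\Delta_nw\rangle_n\le\Lambda^2\Theta N(t).$$

By Cauchy–Schwarz and (A.5), $N\le C\Lambda^2\Theta\,q^{1+2/m}$. Since $N'=-q$ almost everywhere,

$$-\big(N^{2/(m+2)}\big)'\ge c(\Lambda^2\Theta)^{-m/(m+2)}.$$

Integration gives $N(\Theta/2)\ge c\Theta\Lambda^{-m}$. Also $(w-\Theta/2)_+\le w^2/(2\Theta)$, so $N(\Theta/2)\le1/(2\Theta)$. In both cases $\Theta^2\le C\Lambda^m$.

**Step 3.** Apply the min-max principle to $U^*\operatorname{span}(\psi_1,\dots,\psi_i)$. By (A.3) and (A.4), $\lambda_i^n\le Ci^{2/m}=o(\varepsilon^{-2})$ for $i\le k$. Step 2 therefore covers all retained modes. Averaging its bound over $x$ gives $i\le C(1+\lambda_i^n)^{m/2}$. ∎

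Define the population operator

$$L_\varepsilon f(x)=c_m\varepsilon^{-m-2}\int_{B_\varepsilon(x)}(f(x)-f(y))\,\gamma(dy).$$

**Lemma 7.** *Uniformly for small $\varepsilon$, the function $\varepsilon^{-m}\gamma(B_\varepsilon(\cdot))$ is bounded away from zero and bounded in every $C^j$. Moreover,*

$$\|L_\varepsilon f\|_{H^j}\le C_j\|f\|_{H^{j+2}},\qquad\iint_{|x-y|\le\varepsilon}(f(x)-f(y))^2\,d\gamma\,d\gamma\le C\varepsilon^{m+2}\|f\|_{H^1}^2.$$

*For a fixed nonconstant smooth $f$, the double integral is at least $c\varepsilon^{m+2}$.*

*Proof.* Taylor's formula gives $|\exp_xv-x|^2=\langle A(x,v)v,v\rangle$, with $A$ smooth and symmetric and $A(x,0)=I$. Use $A(x,v)^{1/2}v$ as a new tangent variable. This yields a smooth map $\Phi$ near the zero section of $T\mathcal M$ with $|\Phi(x,v)-x|=|v|$. For small $\varepsilon$, $\Phi(x,\cdot)$ parametrizes $\mathcal M\cap B_\varepsilon(x)$ by $\{|v|\le\varepsilon\}$. In these coordinates $\gamma$ has a smooth positive density $\mathcal J(x,v)$. The first assertion follows.

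Work in finitely many local orthonormal frames, and set $G(x,v)=(f(x)-f(\Phi(x,v)))\mathcal J(x,v)$. Then $G(x,0)=0$, and the term linear in $v$ integrates to zero. Thus

$$L_\varepsilon f(x)=c_m\int_{|v|\le1}\int_0^1(1-t)\,\partial_v^2G(x,t\varepsilon v)[v,v]\,dt\,dv.$$

The maps $x\mapsto\Phi(x,t\varepsilon v)$ are close to the identity in every $C^j$, so composition with them is uniformly bounded on Sobolev spaces. This proves the bound for $L_\varepsilon$. First-order Taylor expansion in the same coordinates gives both bounds for the double integral. ∎

Let $\zeta(f)=\Delta_nSf-SL_\varepsilon f$.

**Lemma 8.** *Let $f$ be smooth and deterministic, and let $1\le\Lambda_0\le\Lambda\le1/\varepsilon$. Then*

$$[\![(\Lambda^2+\Delta_n)^{-1/2}\zeta(f)]\!]\le C\ell^{-1/2}\big(\|f\|_{H^1}+\Lambda^{-1}\|f\|_{H^2}\big). \tag{A.6}$$

*Let $\Pi_\Lambda$ be the spectral projection of $\Delta_n$ onto $(\Lambda^2,\infty)$. If $\|f\|_{H^j}\le A\Lambda_0^j$ for $0\le j\le2r$, then*

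$$[\![\Pi_\Lambda Sf]\!]\le CA\big((\Lambda_0/\Lambda)^{2r}+\ell^{-1/2}\Lambda_0/\Lambda\big). \tag{A.7}$$

*Proof.* Write $\zeta=\zeta(f)$. Given $x_1$, the value $\zeta(x_1)$ is a sum of independent centered terms, minus $L_\varepsilon f(x_1)/n$. Lemma 7 therefore gives

$$\mathbb E\|\zeta\|_n^2\le C\varepsilon^{-2}\ell^{-1}\|f\|_{H^1}^2. \tag{A.8}$$

Let $w$ satisfy $\Lambda^2\|w\|_n^2+\mathcal E_n(w)\le1$, and put $g=P_{1/\varepsilon}\Gamma w$. By (A.2)–(A.4), $\|w-Sg\|_n\le C\varepsilon$ and $\Lambda^2\|g\|^2+\mathcal E(g)\le C$. By duality,

$$\|(\Lambda^2+\Delta_n)^{-1/2}\zeta\|_n\le C\varepsilon\|\zeta\|_n+C|\langle\zeta,S\chi\rangle_n|, \tag{A.9}$$

where $\chi=\big((\Lambda^2+\lambda_i)^{-1/2}\psi_i\big)_{\lambda_i\le\varepsilon^{-2}}$ takes values in a Euclidean space. By (A.1), $|\chi|^2\le C\Lambda^{-2}\varepsilon^{-m}$. Applying (A.2) to the components of $\chi$ along unit vectors gives $\operatorname{Lip}(\chi)\le C\varepsilon^{-m/2}$. Now

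$$\langle\zeta,S\chi\rangle_n=\frac1{n^2}\sum_{i\ne j}\mathsf H(x_i,x_j)-\frac1n\sum_i(\chi L_\varepsilon f)(x_i),$$

where

$$\mathsf H(x,y)=\tfrac12c_m\varepsilon^{-m-2}\mathbf 1_{|x-y|\le\varepsilon}(f(x)-f(y))(\chi(x)-\chi(y)).$$

We have $\mathbb E\mathsf H=\int\chi L_\varepsilon f\,d\gamma$. Lemma 7 and Cauchy–Schwarz give

$$\mathbb E|\mathsf H|^2\le C\varepsilon^{-2m}\|f\|_{H^1}^2,\qquad\mathbb E\big|\mathbb E[\mathsf H(x_1,x_2)\mid x_1]\big|^2\le C\varepsilon^{-m}\|f\|^2_{H^1}.$$

By the variance formula for U-statistics, the first sum has variance at most $C(\ell^{-1}+\ell^{-2})\|f\|_{H^1}^2$. The variance of the second sum, and the squared mean $|\mathbb E\mathsf H|^2/n^2$ of the difference, are at most $C\ell^{-1}\Lambda^{-2}\|f\|_{H^2}^2$. Together with (A.8) and (A.9), this proves (A.6).

Next let $f_j=L_\varepsilon^jf$. Iterating $\Delta_nSf_j=Sf_{j+1}+\zeta(f_j)$ gives

$$\Pi_\Lambda Sf=\Delta_n^{-r}\Pi_\Lambda Sf_r+\sum_{j<r}\Delta_n^{-j-1}\Pi_\Lambda\zeta(f_j).$$

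By Lemma 7, the first term contributes at most $CA(\Lambda_0/\Lambda)^{2r}$. The $j$th term of the sum has norm at most $\sqrt2\,\Lambda^{-2j-1}\|(\Lambda^2+\Delta_n)^{-1/2}\zeta(f_j)\|_n$. By (A.6) and Lemma 7, it contributes at most $CA\ell^{-1/2}(\Lambda_0/\Lambda)^{2j+1}$. ∎

## Appendix B. Comparison at the Scale of the Posterior

Put $\tau=\sigma^2/p=h^s$ and $D=h^{-m}$, so that $\tau D=h^{2\beta}$. Let $Q$ be the projection onto $\operatorname{span}(\psi_1^n,\dots,\psi_k^n)$. Define

$$\begin{aligned}F&=\big(I+\tau(\alpha+L)^{s/2}\big)^{-1},& F_n&=\big(I+\tau(\alpha+\Delta_n)^{s/2}\big)^{-1}Q,\\ B&=SF^{1/2},& B_n&=F_n^{1/2}U^*,\\ a&=Fu^\dagger,& a_n&=F_nSu^\dagger,\\ b&=\tau^{-1/2}F^{1/2}(u^\dagger-a),\qquad& b_n&=\tau^{-1/2}B_n^*(Su^\dagger-a_n),\end{aligned}$$

and $\hat F_n=UF_nU^*$. Define $\kappa(x),\kappa_n(x)\in L^2(\gamma)$ by $F^{1/2}z(x)=\langle\kappa(x),z\rangle$ and $B_nz(x)=\langle\kappa_n(x),z\rangle$.

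A bar over an operator means that its output is restricted to the labeled inputs, with norm $\|w\|_{\rm lab}^2=p^{-1}\sum_{j\le p}w(x_j)^2$. We call a sequence of operators $X$ *negligible* if $\|X\|=o_P(1)$ and $\|X\|_{HS}^2=o_P(D)$.

Assumption 1 implies $nh^m/(\log n)^2\to\infty$, and hence $\delta/h\to0$. If $kh^m\to\infty$, admissibility also gives $\varepsilon/h\to0$.

**Lemma 9.** *Suppose that $kh^m\to\infty$.*

1. *$\|\kappa(x)\|^2\asymp D$ on $\mathcal M$, and $\|\kappa_n(x)\|^2\le CD$ on $\mathcal M_n$.*
2. *The operators $UB-F^{1/2}$, $B-B_n$, $\bar B-\bar B_n$ and $F-\hat F_n$ are negligible.*
3. *$\|\bar B^*\bar B-F\|=o_P(1)$ and $\|\bar B_n^*\bar B_n-\hat F_n\|=o_P(1)$.*

*The assertions involving only $F$, $B$ and $\kappa$ need no condition on $k$.*

*Proof.* Part 1 follows by summing (A.1) and Lemma 6 over dyadic frequencies, since $s>m$. Summing (A.2) in the same way gives, for $t\le h$,

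$$\|\operatorname{osc}_t(F^{1/2}z)\|\le C\sum_\Lambda\min\{1,(h\Lambda)^{-s/2}\}\big(t\Lambda+(t\Lambda)^{m/2}\big)\|z\|\le C\frac th\|z\|. \tag{B.1}$$

Thus $\|UB-F^{1/2}\|\le C\delta/h$.

Lemma 5 with $t=h$ and $g(\lambda)=(1+\lambda^{s/2})^{-1/2}$ gives $\|UB_n-F^{1/2}\|\to0$. Here the shift $h^2\alpha$ costs $o(1)$ by uniform continuity. The truncation costs $o(1)$ because $h^2\lambda_k^n\to\infty$. It follows that $\|B-B_n\|\to0$ and $\|F-\hat F_n\|\to0$.

For the Hilbert–Schmidt norms, split the spectrum at $(K/h)^2$, where $K\ge1$. By (A.1) and Lemma 6, each of $F^{1/2}$, $B$ and $B_n$ can be written as

$$X=X_1+X_2,\qquad\operatorname{rank}X_1\le CK^mD,\qquad\|X_2\|_{HS}^2\le CK^{m-s}D. \tag{B.2}$$

This property is preserved by sums and by composition with uniformly bounded operators. Projecting onto the range of $X_1$ and onto its complement gives

$$\|X\|_{HS}^2\le CK^mD\|X\|^2+CK^{m-s}D.$$

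So an operator that satisfies (B.2) for all $K$ and tends to zero in norm is negligible.

It remains to pass to the labeled inputs. Given the unordered cloud, they form a uniform sample without replacement. Hence the conditional mean of $\|\bar X\|_{HS}^2$ is $\|X\|^2_{HS}$ for $X\in\{B,B_n,B-B_n\}$.

For operator norms we use Rudelson and Vershynin (2007, Theorem 3.1). If $v_1,\dots,v_p$ are i.i.d. vectors with $|v_1|\le A$ and $\|\mathbb E\,v_1\otimes v_1\|\le1$, then

$$\mathbb E\Big\|\frac1p\sum_jv_j\otimes v_j-\mathbb E\,v_1\otimes v_1\Big\|\le CA\sqrt{\frac{\log p}p},$$

provided that the right side is less than one. The bound also holds without replacement, by Hoeffding's convex comparison (Gross and Nesme, 2010). By part 1 and Assumption 1, $\|\bar X^*\bar X-X^*X\|=o_P(1)$ for the three operators above. Since $B^*B=F+o(1)$ and $B_n^*B_n=\hat F_n$, the remaining claims follow. ∎

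**Lemma 10.** *We have $\|u^\dagger-a\|\le Ch^\beta$ and $\|b\|^2\le CD$. Under (4.1),*

$$\|Sa-a_n\|_n+\|Sa-a_n\|_{\rm lab}=o_P(h^\beta),\qquad\|b-b_n\|^2=o_P(D).$$

*If also $s>2m$, then $\|a\|_\infty+\max|a_n|\le C$ with probability tending to one.*

*Proof.* Write $u^\dagger=\sum_\Lambda u_\Lambda$, with $u_1=P_1u^\dagger$ and $u_\Lambda=(P_\Lambda-P_{\Lambda/2})u^\dagger$. Then $\|u_\Lambda\|\le C\Lambda^{-\beta}$ and

$$\|(I-F)u_\Lambda\|\le C\min\{1,(h\Lambda)^s\}\Lambda^{-\beta}.$$

Summation gives the first assertion.

Assume (4.1) from now on. Checking separately the cases $\beta>1$, $\beta=1$ and $\beta<1$ shows that, for fixed $K$,

$$\ell^{-1/2}h\sum_{\Lambda\le K/h}\Lambda^{1-\beta}=o(h^\beta). \tag{B.3}$$

We estimate $Sa-a_n=(I-F_n)Su^\dagger-S(I-F)u^\dagger$ on three ranges of frequencies.

*Frequencies above $K/h$.* These contribute at most $CK^{-\beta}h^\beta$ in the norm $[\![\cdot]\!]$.

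*Frequencies in $(1/(Kh),K/h]$.* Their sum $v$ satisfies $\|v\|\le CK^\beta h^\beta$. By (A.2), (A.3) and the uniform bound $\|F-\hat F_n\|\to0$ proved above,

$$\|F_nSv-SFv\|_n\le\|USv-v\|+\|(\hat F_n-F)v\|+\|Fv-USFv\|=o(1)\|v\|.$$

*Frequencies $\Lambda_0\le1/(Kh)$.* Since $h^2\lambda_k^n\to\infty$, the eigenvalue of $I-F_n$ on $\psi_i^n$ is at most $\min\{1,\tau(\alpha+\lambda_i^n)^{s/2}\}$ for every $i\le n$. By (A.7) and $2r>s>1$,

$$\begin{aligned}[\![(I-F_n)Su_{\Lambda_0}]\!]&\le C(h\Lambda_0)^s\|u_{\Lambda_0}\|+C\sum_{\Lambda_0\le\Lambda\le1/h}(h\Lambda)^s[\![\Pi_\Lambda Su_{\Lambda_0}]\!]\\&\le C\big((h\Lambda_0)^s+\ell^{-1/2}h\Lambda_0\big)\Lambda_0^{-\beta}.\end{aligned}$$

By (B.3), this range contributes at most $CK^{\beta-s}h^\beta+o(h^\beta)$, including the continuum term.

Letting $n\to\infty$ and then $K\to\infty$ gives $[\![Sa-a_n]\!]=o(h^\beta)$. Exchangeability gives the same bound in the labeled norm.

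With $e=u^\dagger-a$ we have

$$\tau^{1/2}(b_n-b)=B_n^*(Sa-a_n)+(B_n-B)^*Se+(B^*Se-F^{1/2}e).$$

The first two terms are $o_P(h^\beta)$. The third is the centered average of the i.i.d. vectors $e(x_i)\kappa(x_i)$, so its mean square is at most $CD\|e\|^2/n=o(h^{2\beta})$. This proves the bound on $b-b_n$.

Finally let $s>2m$, so that $\beta>m/2\ge1$. By (A.1), $\|a\|_\infty\le C\sum_\Lambda\Lambda^{m/2-\beta}\le C$. By Lemma 6,

$$\max|a_n|\le C\|u^\dagger\|_\infty+C\sum_\Lambda\Lambda^{m/2}\min\{1,(h\Lambda)^{-s}\}\|\Pi_\Lambda Su^\dagger\|_n. \tag{B.4}$$

For $\Lambda\le1/h$, sum (A.7) over the pieces $u_{\Lambda_0}$ with $\Lambda_0\le\Lambda$, and bound the other pieces by their norms. Since $\ell^{-1/2}\le h^{\beta-1}$, this gives

$$[\![\Pi_\Lambda Su^\dagger]\!]\le C(\Lambda^{-\beta}+\ell^{-1/2}\Lambda^{-1})\le C\Lambda^{-\beta}.$$

For larger $\Lambda$ the bound $Ch^\beta$ holds by monotonicity. The terms of (B.4) with $\Lambda>K$ therefore have total mean at most $CK^{m/2-\beta}+o(1)$ on $\Omega_n$.

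For each fixed $\Lambda\le K$, choose a continuous $g$ with $\mathbf 1_{[0,\Lambda^2/4]}\le g\le\mathbf 1_{[0,\Lambda^2]}$. Lemma 5 with $t=1$ and the continuity of $u^\dagger$ give

$$\|\Pi_\Lambda Su^\dagger\|_n\le\|(I-g(\Delta_n))Su^\dagger\|_n\le C\Lambda^{-\beta}+o(1).$$

These terms sum to at most $C+o(1)$, with $C$ independent of $K$. Apply Markov's inequality to the other terms and let $K\to\infty$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

We use standard properties of a probability measure $\nu\propto e^{-V}$ on a Euclidean space with $cI\preceq\nabla^2V\preceq CI$; see Bakry et al. (2014). Its Poincaré constant is at most $1/c$. Its 1-Lipschitz functions are sub-Gaussian about their means, with variance proxy $1/c$. Its covariance is at least $C^{-1}I$, by the Cramér–Rao inequality. Finally, the Talagrand and logarithmic Sobolev inequalities give, for $\nu'\propto e^{-V'}$,

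$$W_2(\nu,\nu')^2\le c^{-2}\int\|\nabla V-\nabla V'\|^2\,d\nu'. \tag{C.1}$$

**Step 0: Regularized likelihoods.** In the Gaussian model let $\tilde\phi_j=\phi_j$. In the probit model, fix $R$ such that $R-2$ exceeds both $\|u^\dagger\|_\infty$ and the supremum bound in Lemma 10. Let $\tilde\phi_j=\phi_j$ on $[-R-1,R+1]$, and continue it outside by its second-order Taylor polynomials at the endpoints. In both models,

$$c\le\sigma^2\tilde\phi_j''\le C.$$

Denote the corresponding posteriors by $\tilde\mu$ and $\tilde\mu_n$.

Given the inputs, the scores $\omega_j=\sigma\tilde\phi_j'(u^\dagger(x_j))$ are independent and centered, with bounded variances. Set

$$\hat\omega=p^{-1/2}\sum_{j\le p}\omega_j\kappa(x_j),\qquad\hat\omega_n=p^{-1/2}\sum_{j\le p}\omega_j\kappa_n(x_j).$$

Lemma 9 gives $\|\hat\omega\|^2=O_P(D)$ and $\|\hat\omega-\hat\omega_n\|^2=o_P(D)$.

**Step 1: Common coordinates.** To work in finite dimension, truncate the oracle prior, and correspondingly $F$, after $N$ modes. For fixed data, as $N\to\infty$, the quantities $a,Sa,b,\kappa(x)$ converge to their untruncated values, and $F^{1/2}$ converges in Hilbert–Schmidt norm. The posterior law of $(u,Su,u(x))$ converges together with its second moments. This is because the prior series converges in mean square and the likelihood is bounded, continuous and positive.

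We may therefore prove the estimates below for all sufficiently large $N$, depending on the data, and then let $N\to\infty$. We suppress $N$, and let $z$ range over the span of $\psi_1,\dots,\psi_N$ and the range of $U$. Put

$$u(z)=a+\sqrt\tau F^{1/2}z,\qquad u_n(z)=a_n+\sqrt\tau B_nz,$$

$$V(z)=\tfrac12\langle z,(I-F)z\rangle+\langle b,z\rangle+\sum_{j\le p}\tilde\phi_j\big(u(z)(x_j)\big).$$

Define $V_n$ in the same way from $\hat F_n,b_n,u_n$. Let $\nu\propto e^{-V}$ and $\nu_n\propto e^{-V_n}$.

The first two terms of $V$ define the Gaussian $N(-\tau^{-1/2}F^{1/2}u^\dagger,(I-F)^{-1})$. Its image under $u(\cdot)$ is centered, with covariance $\tau F(I-F)^{-1}$, and so is the oracle prior. Thus $u(\cdot)_\sharp\nu=\tilde\mu$. The same computation gives $u_n(\cdot)_\sharp\nu_n=\tilde\mu_n$.

For a function $w$ defined on the labeled inputs, let

$$\Xi(w)(x_j)=\sigma^2\big[\tilde\phi_j'(w(x_j))-\tilde\phi_j'(u^\dagger(x_j))\big].$$

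This map is $C$-Lipschitz for $\|\cdot\|_{\rm lab}$ and vanishes at $u^\dagger$. Since $\tau=\sigma^2/p$,

$$\nabla V(z)=z-Fz+b+\hat\omega+\tau^{-1/2}\bar B^*\Xi(u(z)), \tag{C.2}$$

$$I-F+c\bar B^*\bar B\preceq\nabla^2V\preceq I-F+C\bar B^*\bar B.$$

The analogous formulas hold for $V_n$. By part 3 of Lemma 9, with probability tending to one,

$$cI\preceq\nabla^2V\preceq CI,\qquad cI\preceq\nabla^2V_n\preceq CI. \tag{C.3}$$

**Step 2: The oracle.** By (C.3), the covariance of $\nu$ lies between $cI$ and $CI$. Hence, for all $x$,

$$\operatorname{Var}_{\tilde\mu}u(x)\asymp\tau\|\kappa(x)\|^2\asymp h^{2\beta}.$$

Apply (C.1) with $\nu'=N(0,I)$. By (C.2),

$$W_2(\nu,N(0,I))^2\le C\Big(\|F\|_{HS}^2+\|b\|^2+\|\hat\omega\|^2+\tau^{-1}\|a-u^\dagger\|_{\rm lab}^2+\|\bar B\|_{HS}^2\Big)=O_P(D).$$

Consequently, simultaneously for all linear maps $X$,

$$\mathbb E_\nu\|Xz\|^2\le2\|X\|_{HS}^2+O_P(D)\|X\|^2. \tag{C.4}$$

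The right side is $o_P(D)$ when $X$ is negligible. Taking $X=F^{1/2}$ and $X=\bar B$ gives

$$\mathbb E_\nu\|u(z)-u^\dagger\|^2+\mathbb E_\nu\|u(z)-u^\dagger\|_{\rm lab}^2=O_P(h^{2\beta}). \tag{C.5}$$

This step does not use (4.1).

**Step 3: Comparison on the point cloud.** Subtracting the gradients gives

$$\begin{aligned}\nabla V(z)-\nabla V_n(z)={}&(\hat F_n-F)z+(b-b_n)+(\hat\omega-\hat\omega_n)\\&+\tau^{-1/2}(\bar B-\bar B_n)^*\Xi(u(z))\\&+\tau^{-1/2}\bar B_n^*\big[\Xi(u(z))-\Xi(u_n(z))\big].\end{aligned}$$

Each term has mean square $o_P(D)$ under $\nu$. For the first three this follows from (C.4), Lemma 10 and Step 0, respectively. For the fourth, use $\|\bar B-\bar B_n\|=o_P(1)$ and (C.5). The fifth has norm at most

$$C\tau^{-1/2}\|Sa-a_n\|_{\rm lab}+C\|(\bar B-\bar B_n)z\|_{\rm lab},$$

so Lemma 10 and (C.4) apply. By (C.1), $W_2(\nu_n,\nu)^2=o_P(D)$.

For an optimal coupling of $z\sim\nu$ and $z'\sim\nu_n$,

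$$\|Su(z)-u_n(z')\|_n\le\|Sa-a_n\|_n+\sqrt\tau\|(B-B_n)z\|_n+\sqrt\tau\|z-z'\|.$$

Therefore $W_n(\tilde\mu_n,S_\sharp\tilde\mu)=o_P(h^\beta)$.

**Step 4: Interpolation.** Let $\|f\|_*=\|f\|+\|Sf\|_n$. Jensen's inequality and the bounds on the number of neighbors give $\|Jw\|_*\le C\|w\|_n$. Hence $\mathcal I_n$ is uniformly bounded, and so is $Y:=I-JS$ in the norm $\|\cdot\|_*$. Since $I-\mathcal I_nS=Y^r$,

$$W(\mathcal I_{n\sharp}\tilde\mu_n,\tilde\mu)\le CW_n(\tilde\mu_n,S_\sharp\tilde\mu)+\|Y^ra\|+\big(\tau\,\mathbb E_\nu\|Y^rF^{1/2}z\|^2\big)^{1/2}.$$

We have $\|Yg\|_*\le C\|\operatorname{osc}_{3\varepsilon}g\|$, so (B.1) gives $\|Y^rF^{1/2}\|\le C\varepsilon/h$. The operator $Y^rF^{1/2}=F^{1/2}-\mathcal I_nB$ satisfies (B.2). It is therefore negligible, and the last term is $o_P(h^\beta)$.

To bound $Y^ra$, let $Y_\varepsilon f(x)$ be $f(x)$ minus the $\gamma$-average of $f$ over $B_\varepsilon(x)$. Lemma 7 gives $\|Y_\varepsilon f\|_{H^j}\le C\varepsilon^2\|f\|_{H^{j+2}}$. Also

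$$(Y-Y_\varepsilon)f(x)=\frac{\sum_i\mathbf 1_{|x-x_i|\le\varepsilon}\,[f(x)-f(x_i)-Y_\varepsilon f(x)]}{\sum_i\mathbf 1_{|x-x_i|\le\varepsilon}}.$$

The denominator is at least $c\ell$. For deterministic $f$, the numerator is a sum of independent centered terms. If $x$ is itself an input, this holds conditionally on $x$, apart from the single term $-Y_\varepsilon f(x)$. Lemma 7 then yields

$$\mathbb E\,\mathbf 1_{\Omega_n}\|(Y-Y_\varepsilon)f\|_*^2\le C\varepsilon^2\ell^{-1}\|f\|_{H^1}^2.$$

Now use $Y^r=Y_\varepsilon^r+\sum_{j<r}Y^{r-1-j}(Y-Y_\varepsilon)Y_\varepsilon^j$. For deterministic $g$ of band $\Lambda\le1/\varepsilon$ we obtain

$$\big(\mathbb E\,\mathbf 1_{\Omega_n}\|Y^rg\|^2\big)^{1/2}\le C\big((\varepsilon\Lambda)^{2r}+\ell^{-1/2}\varepsilon\Lambda\big)\|g\|.$$

Apply this to $g=Fu_\Lambda$ for $\Lambda\le K/h$. By (B.3) and $\varepsilon/h\to0$, these pieces contribute $o(h^\beta)$. The remaining pieces contribute at most $CK^{-\beta}h^\beta$ in root mean square. Thus $\|Y^ra\|=o_P(h^\beta)$, and Theorem 1 is proved for the Gaussian model.

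**Step 5: Removing the regularization.** Consider the probit model. By Steps 2 and 3, the means of $\nu$ and $\nu_n$ have norm $O_P(\sqrt D)$. The means of $u(x_j)$ under $\tilde\mu$ and $\tilde\mu_n$ therefore differ from $a(x_j)$ and $a_n(x_j)$ by

$$O_P(\sqrt\tau D)=O_P(h^{s/2-m})=o_P(1),$$

uniformly in $j$. With probability tending to one, they all lie in $[-R+1,R-1]$.

We give the rest of the argument for $\mu$; it is identical for $\mu_n$. Let $|u|_{\max}=\max_{j\le p}|u(x_j)|$. Each $u(x_j)$ is a $Ch^\beta$-Lipschitz function of $z$, so

$$\tilde\mu(|u|_{\max}>R)\le\eta:=2p\exp(-ch^{-2\beta}).$$

Since $\sigma$ is fixed, $\eta$ decays faster than any power of $p$.

Pointwise prior variances are bounded, by (A.1) and Lemma 6. Both $\phi_j(v)$ and $\tilde\phi_j(v)$ lie between $-C$ and $C(1+v^2)$. Jensen's inequality for the normalizing constant shows that $\mu$ and $\tilde\mu$ have density at most $e^{Cp}$ with respect to the prior. Under either measure, then,

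$$\mathbb P(|u(x)|>t)\le2e^{Cp-ct^2},\qquad\mathbb E\,u(x)^4\le Cp^2. \tag{C.6}$$

By Prékopa's theorem, $G(t)=\mu(|u|_{\max}\le t)$ is log-concave. The measures $\mu$ and $\tilde\mu$ are proportional on $\{|u|_{\max}\le R+1\}$, so $G(R+1)/G(R)\le(1-\eta)^{-1}$. Log-concavity and (C.6) give

$$1-e^{-p}\le G(p)\le G(R)(1-\eta)^{-p}.$$

Hence $\mu(|u|_{\max}>R)\le p\eta+e^{-p}$. The two measures have the same conditional law on $\{|u|_{\max}\le R\}$. It follows that, for every fixed $A$, with probability tending to one,

$$d_{TV}(\mu,\tilde\mu)+d_{TV}(\mu_n,\tilde\mu_n)\le p^{-A}. \tag{C.7}$$

Under a maximal coupling, Cauchy–Schwarz and (C.6) bound the mean square difference at each point by $Cp^{1-A/2}$. This is $o(h^{2\beta})$ for large $A$. The conclusions of Steps 2–4 about standard deviations, Wasserstein distances and (C.5) therefore pass to $\mu$ and $\mu_n$. ∎

**Proof of Corollary 2.** The laws $\mu^x$ and $\mu_n^x$ are log-concave. A log-concave density $f$ on $\mathbb R$ is bounded by the reciprocal of its standard deviation. Being unimodal, it satisfies $\|f(\cdot-t)-f\|_1\le2|t|\,\|f\|_\infty$.

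Let $w_x=W_2(\mu_n^x,\mu^x)$. If $w_x/h^\beta$ is small, both laws have standard deviation at least $ch^\beta$. Convolving them with the uniform law on $[0,t]$ gives

$$d_{TV}(\mu_n^x,\mu^x)\le C\big(th^{-\beta}+w_x/t\big).$$

Thus $d_{TV}(\mu_n^x,\mu^x)\le C(w_x/h^\beta)^{1/2}$. This bound is trivial when $w_x/h^\beta$ is not small. Since $\int w_x^2\,d\gamma\le W(\mathcal I_{n\sharp}\mu_n,\mu)^2$, part 1 follows.

By Theorem 1 and (C.5), the distance $W$ from $\mu$ to the point mass at $u^\dagger$ is at least $ch^\beta$ with probability tending to one, and is $O_P(h^\beta)$. The triangle inequality gives part 2.

If $u^\dagger\sim\pi$, part 1 holds for almost every $u^\dagger$, and hence under the joint law. The conditional law of $u^\dagger(x)$ given the data is then exactly $\mu^x$. This gives part 3. ∎

## Appendix D. Proof of Theorem 3

The graph posterior is supported on the range of $Q$. Therefore

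$$W_n(\mu_n,S_\sharp\mu)^2\ge\mathbb E_\mu\|(I-Q)Su\|_n^2. \tag{D.1}$$

**Step 1: The truncation level.** Suppose that $k\le KD$ along a subsequence, with $K\ge1$. Write $\varsigma_i$ for singular values. With probability tending to one, the covariance of $\nu$ is at least $cI$. The right side of (D.1) is then at least

$$c\tau\|(I-Q)B\|_{HS}^2\ge c\tau\sum_{i>k}\varsigma_i(B)^2,$$

because $QB$ has rank at most $k$. By Lemma 9 and Weyl's law,

$$\varsigma_i(B)\ge\varsigma_i(F^{1/2})-o(1)\ge c_K>0\qquad\text{for }i\le3KD.$$

The bound is thus at least a constant times $\tau D=h^{2\beta}$, a contradiction. So $kh^m\to\infty$, and consequently $\varepsilon/h\to0$.

**Step 2: Reduction to approximation of the truth.** All of Lemma 9 is now available. Since $(I-Q)B_n=0$, the operator $(I-Q)B=(I-Q)(B-B_n)$ is negligible. For smooth $u^\dagger$ we also have $\|a-u^\dagger\|\le C\tau=o(h^\beta)$. Inserting $Su=Sa+\sqrt\tau Bz$ in (D.1) and using (C.4), we get

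$$\|(I-Q)Su^\dagger\|_n=o_P(h^\beta). \tag{D.2}$$

**Step 3: Sampling noise in the eigenvectors.** Let $\zeta=\zeta(u^\dagger)$ and

$$X=c_m\varepsilon^{-m-2}\mathbf 1_{|x_1-x_2|\le\varepsilon}\big(u^\dagger(x_1)-u^\dagger(x_2)\big).$$

By Lemma 7, $\mathbb EX^2\ge c\varepsilon^{-m-2}$, and $\mathbb E[X\mid x_1]=L_\varepsilon u^\dagger(x_1)$ is bounded. Also $|X|\le C\varepsilon^{-m-1}$ and $\mathbb P(X\ne0\mid x_1)\le C\varepsilon^m$. The formulas for the second and fourth moments of an independent sum, applied given $x_1$, yield

$$\mathbb E\|\zeta\|_n^2\ge\frac c{\varepsilon^2\ell},\qquad\mathbb E\|\zeta\|_n^4\le\mathbb E\,\zeta(x_1)^4\le\frac C{\varepsilon^4\ell^2}.$$

By the Paley–Zygmund inequality, $\|\zeta\|_n\ge c\varepsilon^{-1}\ell^{-1/2}$ with probability bounded away from zero.

The retained modes carry only a small part of $\zeta$. By (A.6) with $\Lambda=1$ and Lemma 6,

$$\|Q\zeta\|_n\le(1+\lambda_k^n)^{1/2}\|(1+\Delta_n)^{-1/2}\zeta\|_n=o_P(\varepsilon^{-1}\ell^{-1/2}).$$

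Suppose that the second condition in (4.3) fails. Then $\varepsilon\ell^{-1/2}\ge ch^\beta$ along a subsequence. Since $\lambda_k^n>h^{-2}$, Lemma 7 and (A.7) with $\Lambda_0=1$ give

$$\|(I-Q)SL_\varepsilon u^\dagger\|_n\le\|\Pi_{1/h}SL_\varepsilon u^\dagger\|_n=O_P(h^{2r}+h\ell^{-1/2})=o_P(\varepsilon^{-1}\ell^{-1/2}).$$

Finally, $\|\Delta_n\|\le C\varepsilon^{-2}$ and $\Delta_n$ commutes with $Q$. Therefore

$$C\varepsilon^{-2}\|(I-Q)Su^\dagger\|_n\ge\|(I-Q)\Delta_nSu^\dagger\|_n\ge\|\zeta\|_n-o_P(\varepsilon^{-1}\ell^{-1/2}).$$

With probability bounded away from zero, $\|(I-Q)Su^\dagger\|_n\ge c\varepsilon\ell^{-1/2}\ge ch^\beta$. This contradicts (D.2) and proves part 1.

**Step 4: The threshold.** Condition (4.4) reads $nh^{s-2}\to\infty$. It follows from (4.3), because $m\ge2$ and eventually $\varepsilon\le h$.

Conversely, (4.4) and Assumption 1 imply that

$$A_n:=\frac{nh^m}{h^{m+2-s}+(\log n)^2}\to\infty,$$

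and eventually $\log(1/h)\le\log n$. Take $t=A_n^{1/(4m)}$, $\varepsilon=h/t^2$ and $k=\lceil(t/h)^m\rceil$. This tuning is admissible and satisfies (4.1), so Theorem 1 applies. ∎

## Appendix E. Proof of Theorem 4

All estimates in this appendix hold with probability tending to one, on events that do not depend on $\theta$.

### E.1 Graph pCN

Use the coordinates $\xi\in\mathbb R^k$ of (2.2), and take $\xi_k$ as a test function. The negative log-density of $\mu_n$ has Hessian at least $I$, so the fourth central moment of $\xi_k$ is bounded. Since $\phi_j''\le\sigma^{-2}$, the last diagonal entry of this Hessian is at most

$$1+\tau^{-1}(\alpha+\lambda_k^n)^{-s/2}\|\psi_k^n\|_{\rm lab}^2=1+o_P(1).$$

Here we used $h^2\lambda_k^n\to\infty$ and the fact that $\|\psi_k^n\|^2_{\rm lab}$ has mean one by exchangeability. The Cramér–Rao inequality gives $\operatorname{Var}_{\mu_n}\xi_k\ge1/2$.

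Run one step from stationarity. Let $\xi'$ be the proposal, $A$ the indicator of acceptance, and $X=\xi_k'-\xi_k$. Stationarity gives $\mathbb E[XA]=0$. The fourth central moment of $X$ is at most $C\theta^4$. Hence

$$\text{gap}\le\mathbb E[X^2A]\le\mathbb E[(X-\mathbb EX)^2A]\le C\theta^2(\mathbb EA)^{1/2}. \tag{E.1}$$

To bound $\mathbb EA$, let $v=(\xi_1,\dots,\xi_8)$, and let $\bar v$ be its mean under $\tilde\mu_n$. By Lemma 6, $v$ is a $C\sqrt\tau$-Lipschitz function of $z$. By (C.3) and (C.7),

$$\mu_n\big(|v-\bar v|>t/\sqrt p\big)\le Ce^{-ct^2}+p^{-2}.$$

Put $q=\theta\sqrt p$. The proposed value of $v$ falls within $t/\sqrt p$ of $\bar v$ with probability at most $C(t/q)^8$. On acceptance the proposal is the next state, and the next state has law $\mu_n$. Thus

$$\mathbb EA\le C(t/q)^8+Ce^{-ct^2}+p^{-2}.$$

Taking $t=\sqrt q$ and using $q\le\sqrt p$ gives $\mathbb EA\le Cq^{-4}$. By (E.1), the gap is at most $C\theta^2q^{-2}=C/p$.

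### E.2 Data Augmentation

Now let $v=(u(x_j))_{j\le p}\in\mathbb R^p$. Its laws under $\mu_n$ and $\tilde\mu_n$ are log-concave and supported on the same subspace. The second has Poincaré constant at most $C$, because $\tilde\phi_j''\ge c$.

Milman (2009, Theorem 5.5) proved that two log-concave probability measures at total variation distance at most $1/2$ have Cheeger constants within a universal factor of each other. By the Cheeger and Buser–Ledoux inequalities, the same holds for their Poincaré constants. By (C.7), the law of $v$ under $\mu_n$ therefore has Poincaré constant $C_P\le C$.

Consider the stationary joint law of $(u,Z)$ in Algorithm 2. For bounded $f$, put $g(v)=\mathbb E[f(Z)\mid u]$. Differentiating the conditional density gives

$$\nabla g(v)=\sigma^{-2}\operatorname{Cov}(f(Z),Z\mid u).$$

Given $u$, the $Z_j$ are independent normals truncated to half-lines, so their covariance is at most $\sigma^2I$. Thus $|\nabla g|^2\le\sigma^{-2}\operatorname{Var}(f\mid u)$, and

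$$\operatorname{Var}g\le\frac{C_P}{\sigma^2}\,\mathbb E\operatorname{Var}(f\mid u)=\frac{C_P}{\sigma^2}\big(\operatorname{Var}f-\operatorname{Var}g\big).$$

On centered functions, the operator $\mathcal K:f\mapsto g$ therefore has squared norm at most $C_P/(\sigma^2+C_P)$. The transition operator of Algorithm 2 is $\mathcal K\mathcal K^*$. It is positive semidefinite, and its gap is at least $\sigma^2/(\sigma^2+C_P)\ge c$. ∎
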